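# AN INVERSE-SQUARE LAW FOR ROLLBACK WITH MANY IMPERFECT HUMAN REVIEWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expert labels are expensive, so it is tempting to replace one expert by many ordinary reviewers. The multi-human version of Hierarchical Active Correction with Rollback (HAC-R) holds a single resolved label and either accepts or rolls back each new review. We ask *how accurate such a chain can be under the best possible acceptance rule*. For $n$ independent reviewers whose mistakes are spread over $K$ equally likely classes, we prove that the optimal error is $1/\min(n,K)^2$ up to logarithmic factors. Reaching error $\varepsilon$ in a large label space therefore takes about $\varepsilon^{-1/2}$ reviews, whereas one additional bit recording agreement reduces this to $O(\log(1/\varepsilon))$. The rate is attained by a **Locate–Park–Release** rule, which uses the reviewers' mistakes as temporary storage. Under symmetric noise, we also find the exact error that survives unlimited review, for every $K$ and every prior. It depends on the prior only through the two least likely classes, and no time-varying $K$-state algorithm does better.

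## 1 INTRODUCTION

Hybrid annotation starts from machine labels and buys human corrections selectively (Zrnic & Candès, 2024; Lin et al., 2025). HAC-R (Anonymous, 2026) identifies two ways in which imperfect corrections fail. In **human-replacement failure**, a wrong review displaces a correct label. In **candidate insufficiency**, no source proposes the correct label. HAC-R answers the first with rollback and the second with an expert. Its Appendix C extends rollback to a sequence of reviewers, each compared with the current resolved label.

A longer sequence makes candidate insufficiency exponentially unlikely. This suggests a natural premise: *with a good enough resolver, a moderately long chain of ordinary reviews should almost always end at the correct label.*

We show that the resolved label improves much more slowly than the candidate set. When a reviewer confirms the current label, nothing changes, so the confirmation is lost. The resolver can record evidence only by moving to another label, and it can move only to labels that reviewers happen to propose.

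Table 1: Error after $n$ reviews, for a uniform prior and symmetric noise of fixed rate $\eta$.

| State kept between reviews | Error | Result |
|---|---|---|
| One label, any score without ties | at least $\eta/2$ | Proposition 1 |
| **One label, best acceptance rule** | $\min(n,K)^{-2}$ up to logarithms | Theorem 1 |
| One label and one bit | at most $e^{-\Omega(n)}+O(K^{-1})$ | Proposition 2(a) |
| $K$ states, unrestricted updates | at most $e^{-\Omega(n)}+O(K^{-1/2})$ | Proposition 2(b) |

We make three contributions. (i) We determine the optimal error of rollback up to logarithms, uniformly in $n$ and $K$, for heterogeneous reviewers. (ii) We compute its exact limit under symmetric noise. For this channel, the formula gives the value of the error floor whose existence is classical in finite-memory testing (Koplowitz, 1975). (iii) We derive the resulting tradeoff between reviews and expert queries for downstream learning.

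## 2 PROBLEM SETTINGS AND ASSUMPTION

**Data annotation.** Fix one example and condition on everything known before review, including its features, its machine label $r_0$, and any reliability scores. The true label $Y\in\{1,\dots,K\}$, $K\ge2$, has conditional distribution $\pi$, which we call the prior. Let $\kappa=K\min_y\pi_y$, so that $\kappa=1$ for the uniform prior. We acquire $n\ge1$ reviews $H_1,\dots,H_n$, independent given $Y$. We write $\Pr_y$ for probability given $Y=y$.

**Diffuse-noise assumption.** There is $\gamma\in(0,1/2]$ such that, for all $t$ and all $h\ne y$,

$$\Pr_y(H_t=y)\ge\gamma,\qquad \frac{\gamma}{K}\le\Pr_y(H_t=h)\le\frac1{\gamma K}.\tag{1}$$

Each reviewer may have a different confusion matrix. The main example is *symmetric noise*, where a review equals $y$ with probability $p=1-\eta$ and equals each other label with probability $q=\eta/(K-1)$, with $p>q>0$. It satisfies Eq. 1 with $\gamma=\min(\eta,1-\eta)$.

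**Rollback rules.** A *resolver* specifies an acceptance set $\mathcal A_t(r)\subseteq\{1,\dots,K\}\setminus\{r\}$ for each stage $t$ and label $r$. We say that $r$ *accepts* the labels in this set. Starting from $R_0=r_0$, the resolved label is

$$R_t=\begin{cases}H_t,&H_t\in\mathcal A_t(R_{t-1}),\\ R_{t-1},&\text{otherwise}.\end{cases}\tag{2}$$

HAC-R with a label score $s$ uses $\mathcal A_t(r)=\{h:s(h)<s(r)\}$. We allow arbitrary sets, chosen with full knowledge of $\pi$, $r_0$, and the confusion matrices. The number of reviews is fixed in advance. Stopping in response to past reviews supplies additional memory, and is discussed in Section 5.

**Annotation objective.** Let $e_y=\Pr_y(R_n\ne y)$, and define

$$\mathrm{Err}_n(\pi)=\min_{\mathcal A}\sum_y\pi_ye_y.$$

Independent randomization cannot lower this minimum, since we can condition on the random seed. The minimum is nonincreasing in $n$, since reviews can be ignored.

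## 3 OPTIMAL ROLLBACK WITH MANY REVIEWERS

**Theorem 1 (Inverse-square law).** *There are constants $c,C>0$, depending only on $\gamma$, such that under Eq. 1, for every $n$, $K$, $\pi$, and $r_0$,*

$$\frac{c\,\kappa}{N^2}\le\mathrm{Err}_n(\pi)\le\frac{C\ln^6(2N)}{N^2},\qquad N=\min(n,K).$$

*The upper bound is also achieved by a randomized resolver that knows only $n$, $K$, and $\gamma$.*

The lower bound is proved in Appendix A.1, and its intuition is as follows. Order the classes by the time at which they start to hold their own examples permanently. The last $\Theta(K/n)$ classes are too few to store one another's examples, so they must collect them from classes that have already settled. A given wrong label appears with probability $O(n/K)$, so each late class needs $\Omega(K/n)$ such suppliers. Every supplier pair adds $\Omega(1/K^2)$ to the average error. The product of these three quantities is $1/n^2$.

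We now describe the resolver for the upper bound, which is analyzed in Appendix A.2.

### 3.1 PIPELINE OVERVIEW

*Locate* finds a small cell of labels containing the truth. *Park* deliberately moves to a wrong label that identifies this cell. *Release* then accepts the labels of the cell one small block at a time. Up to logarithms, the parked label and the stage number each narrow the candidates by a factor of $n$.

By ignoring surplus reviews, assume $n\le K$. Set

$$L=\Big\lceil\frac{6\ln n}{\gamma}\Big\rceil,\quad m=\Big\lceil\frac{21L^2K}{\gamma n}\Big\rceil,\quad w=\frac mK,\quad T=\Big\lceil\frac{L}{\gamma w}\Big\rceil,\quad M=\Big\lceil\frac1w\Big\rceil.\tag{3}$$

For large $n$ we have $3m\le K$. Partition the labels into $\lfloor K/(3m)\rfloor$ *cells*, each of size between $3m$ and $6m$. Split each cell into parts $P,Q,U$ with $|P|=|Q|=m$, so that $m\le|U|\le4m$.

For disjoint sets $V,V'$, the operation $V\to V'$ lets labels in $V$ accept exactly $V'$. It runs simultaneously in every cell, and all other labels accept nothing. A **drain** runs the operation for $T$ stages, which is long enough for reviewer mistakes to force a move. A **probe** runs it for only $L$ stages, so that a move is likely only when $V'$ contains the truth.

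### 3.2 LOCATE

Repeat the following round $L$ times:

1. Drain $U\cup Q\to P$.
2. Probe $P\to U\cup Q$.
3. Drain $U\to Q$.
4. Drain $P\to U$.
5. Probe $U\to P$.
6. For one stage, let labels in $U$ accept every other label.

### 3.3 PARK

Drain $U\cup P\to Q$, probe $Q\to U$, and drain $U\to P$. An example whose truth lies in $U$ now typically waits in $P$. The other examples of the cell typically wait in $Q$.

### 3.4 RELEASE

Split $U$ into blocks $U_1,\dots,U_M$, possibly empty, of size at most $\lceil|U|/M\rceil$. Write $U_{>i}=\bigcup_{j>i}U_j$. For $i=1,\dots,M$, run the three probes

$$P\to U_i,\qquad U_i\to U_{>i},\qquad U_{>i}\to U_i.\tag{4}$$

The second probe repairs a mistaken acceptance in the first, and the third repairs a mistaken acceptance in the second.

Park followed by Release is one *pass*. After a pass, the labels in $U$ are *retired* and never accept again. If at least two sets $P\cup Q$ remain, merge them in groups of two or three, split the new cells as before, and run another pass. When only one remains, let its $2m$ labels accept one another for $L$ stages. Reject all later reviews.

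## 4 DOWNSTREAM LEARNING WITH RESOLVED LABELS

Suppose that all $n$ reviews are acquired, and that an expert is queried with an independent indicator $\delta\sim\mathrm{Bernoulli}(q_E)$. The multi-human HAC-R loss then reduces to $\ell(R_n)+(\delta/q_E)(\ell(Y)-\ell(R_n))$.

For cross-entropy, its gradient in the logits differs from the expert-supervised gradient by $(\delta/q_E-1)(\mathbf 1_{R_n}-\mathbf 1_Y)$, where $\mathbf 1_y$ is a one-hot vector. The mean squared norm of this difference, which we call the routing variance, is

$$2\,(1/q_E-1)\Pr(R_n\ne Y).\tag{5}$$

**Corollary 1 (Cost of replacing experts by reviewers).** *Assume Eq. 1 and a uniform prior. Let a review cost $1$ and an expert query cost $\rho\ge1$. Optimizing over $n$, the resolver, and a constant $q_E$, the least expected cost of routing variance at most one is*

$$\rho^{1/3}+\rho/K^2,$$

*up to a factor between $c'$ and $C'\ln^6(4\rho)$, where $c',C'>0$ depend only on $\gamma$.*

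The proof is in Appendix A.4.

## 5 DISCUSSION

Theorem 1 raises three questions: (1) What error survives unlimited review? (2) Can a reliability score attain the optimal rate? (3) Is the rate explained by the size of the memory?

**Answering RQ1: The exact floor.** A *$K$-state machine* starts in a fixed state, updates one of $K$ states by arbitrary stage-dependent functions of its state and the new review, and decodes its last state into a label. Every resolver is such a machine.

**Theorem 2 (Error floor).** *Assume symmetric noise. Let $\pi_{(1)}\le\pi_{(2)}$ be the two smallest prior probabilities, and put $\Delta=p+q-pq$. Then*

$$\lim_{n\to\infty}\mathrm{Err}_n(\pi)=\inf_{j\in\{0,1,2,\dots\}}\left\{\pi_{(2)}\frac{q\eta^j}{\Delta}+\pi_{(1)}\Big(1-\frac{p(1-q)^j}{\Delta}\Big)\right\}.\tag{6}$$

*No $K$-state machine has smaller error, for any number of reviews. For the uniform prior, the limit equals*

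$$\frac{\eta(1+\eta)}{K\,[(K-1)(1-\eta)+\eta^2]}.$$

The proof is in Appendix A.3. It shows that it is optimal to identify $K-2$ classes almost perfectly and leave all confusion to the two least likely ones.

**Answering RQ2: Scores without ties.** Such scores lose almost all the benefit of additional reviewers.

**Proposition 1 (Limit of score comparison).** *Under symmetric noise, suppose that the last stage compares a score taking $K$ distinct values. Then the error is at least $\kappa\eta/2$, whatever the earlier stages do.*

For a uniform prior with $K=100$ and $\eta=0.4$, this bound is $20\%$, while the floor in Theorem 2 is about $0.0094\%$.

**Answering RQ3: Memory size.** The obstruction comes from having to store a proposed label and nothing else.

**Proposition 2 (Escaping the law).** *Assume Eq. 1.*

*(a) Accept every review until one equals the current label, and then stop. This rule uses one additional bit and has error at most $(1-\gamma^2)^{\lfloor n/2\rfloor}+2/(\gamma^3K)$.*

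*(b) For the uniform prior, some $K$-state machine has error at most $(1-\gamma^2)^{\lfloor n/2\rfloor}+6/(\gamma^3\sqrt K)$.*

Both propositions are proved in Appendix A.4. Letting $K$ grow in part (b) shows that no argument based only on the number of states can give the lower bound in Theorem 1.

## 6 RELATED WORK

**Hybrid and Repeated Annotation.** The recursion in Eq. 2 and the loss in Section 4 come from HAC-R (Anonymous, 2026), which builds on active inference (Zrnic & Candès, 2024; Lin et al., 2025). Chew & Williams (2026) also correct for noisy human labels through partial adjudication. HAC-R expresses its variance through the residual of the resolved label, but does not ask how small that residual can be. Our reviewer model is that of Dawid & Skene (1979), under which voting with sufficiently informative reviewers has exponentially small error (Li & Yu, 2014).

**Finite-Memory Testing.** Cover (1969) used long runs to test hypotheses with time-varying finite memory. Koplowitz (1975) showed that $K+1$ states are in general necessary and sufficient for vanishing error with $K$ hypotheses. The construction for Theorem 2 adapts their run tests to rollback. For two hypotheses, Hellman & Cover (1970) solve the time-invariant problem, Cover et al. (1976) describe optimal time-varying rules, and Tay et al. (2008) prove subexponential decay in tandem networks. For more hypotheses, Tarighati & Jaldén (2014) optimize tandem rules numerically; see Berg et al. (2024) for a survey of the area. We claim no novelty for the case $K=2$ of Theorem 2. To our knowledge, the exact reduction from $K$ classes to two and the law in Theorem 1 are new.

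**Algorithms That Retain Only Data.** The closest model is that of Immorlica et al. (2024), whose algorithms keep no state except a subset of recent observations. They show, for mean estimation and regression, that the choice of subset can encode other information. Park uses this idea with a single observation. Their analysis relies on the exponentially many subsets of a batch, which are unavailable here. Other single-candidate algorithms keep an auxiliary counter (Boyer & Moore, 1991; Assadi & Wang, 2020). Waiting for a repeat and storing a short signature, as in Proposition 2, are standard streaming devices (see, e.g., Velusamy & Yu, 2025).

## 7 CONCLUSIONS

Rollback with many reviewers obeys an inverse-square law, and under symmetric noise it has an explicit error floor. Locate–Park–Release establishes what is possible, but its constants are too large for deployment. The practical lesson is to record agreement between reviewers. Our bounds leave a factor of $\ln^6(2N)$ unresolved. The lower bound weakens when the prior nearly excludes some classes, and we do not treat correlated reviewers or mistakes concentrated on a few classes.

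## AI USE STATEMENT

This paper was written by a language model. The proofs have not been machine-checked, and no experiments were run.

## A THEORETICAL PROOFS

### A.1 PROOF OF THEOREM 1: LOWER BOUND

Fix a resolver, and put

$$S=\sum_ye_y,\qquad\theta=\gamma^3/64,\qquad\lambda=\gamma\,\theta^{1+1/\gamma^3}.$$

Since $\sum_y\pi_ye_y\ge\kappa S/K$, it suffices to bound $S/K$.

**Settling times.** The function $G_y(t)=\Pr_y(R_t=\dots=R_n=y)$ is nondecreasing in $t\in\{0,\dots,n\}$. Let $\tau_y$ be the first $t$ with $G_y(t)\ge\theta$, or $n$ if there is none. Then $G_y(t-1)\ge\theta$ whenever $\tau_y<t\le n$. Entering $y$ requires the review $y$, so whenever $\tau_y\ge1$,

$$\Pr_y(H_{\tau_y}\ne y,\ R_{\tau_y}=\dots=R_n=y)\le G_y(\tau_y-1)<\theta.\tag{7}$$

Join two labels $y,r$ by an edge if one accepts the other at some stage $t>\max(\tau_y,\tau_r)$. Let $E$ be the edge set.

**Lemma 1.** *$S\ge\lambda|E|/K$.*

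*Proof.* For an edge $\{y,r\}$, take the last stage $t$ at which one endpoint accepts the other. Name the endpoints so that $r\in\mathcal A_t(y)$. Under $\Pr_y$, we have $R_{t-1}=y$ and $H_t=r$ with probability at least $\theta\gamma/K$.

Under $\Pr_r$, a chain at $r$ after stage $t$ stays there with probability at least $G_r(t)\ge\theta$. This probability is at most $\exp(-\sum_{s>t}\gamma|\mathcal A_s(r)|/K)$. Hence

$$\sum_{s>t}|\mathcal A_s(r)|/K\le\gamma^{-1}\ln(1/\theta).$$

For $s>t$ we have $y\notin\mathcal A_s(r)$. The probability $x_s$ of leaving $r$ at stage $s$ under $\Pr_y$ therefore satisfies $x_s\le|\mathcal A_s(r)|/(\gamma K)$ and $x_s\le1-\gamma$. Since $1-x\ge e^{-x/(1-x)}$,

$$\prod_{s>t}(1-x_s)\ge\exp\Big(-\gamma^{-1}\sum_{s>t}x_s\Big)\ge\theta^{1/\gamma^3}.$$

Thus $\Pr_y(R_n=r)\ge\lambda/K$. Different edges contribute different terms of $S=\sum_{y\ne r}\Pr_y(R_n=r)$. ∎

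**The bound in $K$.** If $E$ is nonempty, Lemma 1 gives $S\ge\lambda/K$. Otherwise, choose $y$ with the largest settling time. We have $\tau_y\ge1$, because only $r_0$ can settle at time zero. No label accepts $y$ after $\tau_y$, so $R_n=y$ forces $R_{\tau_y}=\dots=R_n=y$. Every review is wrong with probability at least $\gamma/2$, so Eq. 7 gives $e_y\ge\gamma/2-\theta\ge\lambda$. In both cases,

$$S/K\ge\lambda/K^2.\tag{8}$$

**The bound in $n$.** Let $d=\lfloor\theta\gamma K/(2n)\rfloor$. If $d=0$, Eq. 8 already gives $S/K\ge\lambda\theta^2\gamma^2/(4n^2)$. Assume $d\ge1$. Then

$$\gamma K\ge128,\qquad\theta\gamma K/(4n)\le d\le K/128.$$

Let $D$ consist of $d$ labels with the largest settling times, and put $t_*=\min_{y\in D}\tau_y$. Every label outside $D$ settles by $t_*$. Let $W_y$ be the event that, at some time $t\ge\max(\tau_y,t_*)$, at least one review has been accepted and $R_t\ne y$.

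On $W_y\cap\{R_n=y\}$, the chain enters $y$ after time $\max(\tau_y,t_*)$ from a wrong label $r$ that some reviewer proposed. This label either belongs to $D$ or is a neighbor of $y$. Each wrong label is proposed with probability at most $n/(\gamma K)$. Therefore

$$\Pr_y(W_y)\le e_y+\frac{n(d+\deg y)}{\gamma K}\le e_y+\frac\theta2+\frac{n\deg y}{\gamma K}.\tag{9}$$

**Lemma 2.** *At least $d$ labels satisfy $e_y+\Pr_y(W_y)\ge\theta$.*

*Proof.* Let $B(t)=\sum_{s\le t}|\mathcal A_s(r_0)|$. Some review is accepted by time $t$ exactly when $H_s\in\mathcal A_s(r_0)$ for some $s\le t$.

*Case 1: $B(t_*)\ge\gamma K/4$.* Take $y\in D$, so that $\tau_y\ge t_*\ge1$. Conditional on $H_{\tau_y}\ne y$, the reviews remain independent. Every label has probability at least $\gamma/K$ at every stage, except for $y$ at stage $\tau_y$. The conditional probability of an acceptance by $t_*$ is thus at least

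$$1-\exp\Big(-\frac\gamma K\Big(\frac{\gamma K}4-1\Big)\Big)\ge1-e^{-\gamma^2/8}\ge\frac{\gamma^2}{16}.$$

Hence, with probability at least $\gamma^3/32=2\theta$, there is an acceptance by $t_*$ and $H_{\tau_y}\ne y$. On this event, failure of $W_y$ implies the event in Eq. 7. So $\Pr_y(W_y)\ge\theta$.

*Case 2: $B(t_*)<\gamma K/4$.* Let $u$ be the first stage with $B(u)\ge\gamma K/2$, or $n+1$ if there is none. Fewer than $K/4$ labels belong to $\bigcup_{s<u}\mathcal A_s(r_0)$. We can therefore choose $d$ labels outside this union and outside $D\cup\{r_0\}$.

For each such $y$, no review is accepted before stage $u$ with probability at least $1-B(u-1)/(\gamma K)\ge1/2$. If $u=n+1$, then $e_y\ge1/2$. Otherwise, the first acceptance occurs in $(t_*,u]$ and is wrong with probability at least

$$\frac\gamma{2K}\sum_{t_*<s\le u}|\mathcal A_s(r_0)\setminus\{y\}|\ge\frac\gamma{2K}\Big(\frac{\gamma K}4-1\Big)\ge\theta.$$

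Since $\tau_y\le t_*$, this event implies $W_y$. ∎

Summing Eq. 9 over $d$ labels from Lemma 2, and applying Lemma 1, gives

$$\frac{d\theta}2\le2S+\frac{2n|E|}{\gamma K}\le\frac{4nS}{\gamma\lambda}.$$

Thus $S/K\ge\lambda\theta^2\gamma^2/(32n^2)$. Together with Eq. 8, this proves the lower bound with $c=\lambda\theta^2\gamma^2/32$. ∎

### A.2 PROOF OF THEOREM 1: UPPER BOUND

Assume $n\le K$, and put $\xi=Lw/\gamma\ge w$. By Eq. 3,

$$\frac{21L^2}{\gamma n}\le w\le\frac{22L^2}{\gamma n},\qquad\xi\le\frac{22L^3}{\gamma^2n}.$$

We may assume $n\ge2$ and $\xi\le1/24$. The excluded values of $n$ are bounded in terms of $\gamma$, and are covered by enlarging $C$.

**Review budget.** There are at most $K/(3m)\le n$ initial cells, and each merger at least halves their number. So there are at most $1+\log_2n\le L$ passes. Summed over passes, the number of unretired labels is at most $2\cdot6m\cdot K/(3m)=4K$.

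Let $\Lambda=L/(\gamma w)\ge L$. Both $T$ and $LM$ are at most $2\Lambda$. A Locate round uses $3T+2L+1\le9\Lambda$ reviews, and a pass uses $2T+L+3LM\le11\Lambda$. Including the final $L$ stages, the total is at most $21L\Lambda\le n$.

**Stalls and slips.** Fix the truth $y$, and consider an operation $V\to V'$ that starts with the chain in $V$. A *stall* is a drain that fails to move, or a probe that fails to move although $y\in V'$. Every drain has $|V'|\ge m$, so these events have conditional probabilities at most $(1-\gamma w)^T$ and $(1-\gamma)^L$. Both are at most $n^{-3}$. The probability of any stall in the entire procedure is thus at most $n^{-2}$.

A *slip* is a probe that moves to a label other than $y$. Its conditional probability is at most

$$\frac{L\,|V'\setminus\{y\}|}{\gamma K}=\xi\,\frac{|V'\setminus\{y\}|}{m}.\tag{10}$$

**Locate.** Suppose that a round starts in the cell of $y$ and has no stall. If $y\in U\cup Q$, the chain is in $Q$ from step 3 onward. If $y\in P$, it is in $P\cup Q$ after step 5. In either case, step 6 does not move it, and it remains in the correct cell.

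Suppose instead that the round starts in another cell. The chain is in $U$ after step 5 unless step 1 or 4 stalls, or step 2 or 5 slips. This leaves probability at least $1-2n^{-3}-6\xi\ge1/2$. Step 6 then moves to $y$ with probability at least $\gamma$. Hence Locate ends in the wrong cell without a stall with probability at most $(1-\gamma/2)^L\le n^{-3}$.

**Park and Release.** We track the following invariant between passes: the chain is at $y$ if $y$ is retired, and is in the cell of $y$ otherwise. Merging preserves it. So does every operation after $y$ is retired. Consider a pass that starts with the invariant and with $y$ unretired. The chain stays in the cell of $y$ throughout this pass.

At any point of Release, the conditional probability of a further slip in that Release is at most $16\xi$. Indeed, the first and third probes in Eq. 4 contribute at most $2\xi|U|/m\le8\xi$ in total. Until the next slip, the chain can occupy only its current label or $y$. At most two of the probes $U_i\to U_{>i}$ can therefore act on it, and each contributes at most $4\xi$.

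*Suppose $y\in P\cup Q$.* Without a stall, ending outside $P\cup Q$ requires a slip in Park and another in Release. This has probability at most $4\xi\cdot16\xi=64\xi^2$.

*Suppose $y\in U_j$.* Without a stall, Release starts in $P$. Two or more slips in Release have probability at most $256\xi^2$. Since $|U_j|-1\le4m/M$, a slip in the first or third probe of iteration $j$ has probability at most $8\xi/M\le8\xi^2$. Exclude these events and all stalls. There are two possibilities.

- A slip occurs in an iteration $i<j$. Being the first slip, it occurs in $P\to U_i$. The next probe moves to $y$, and any later move would be a second slip.
- No slip occurs before iteration $j$. Then $P\to U_j$ moves to $y$. If the next probe slips, the third returns to $y$. No later probe of this pass has $y$ in its source set.

In both cases the pass ends at $y$. A pass therefore breaks the invariant without a stall with probability at most $264\xi^2$.

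**Total error.** If $y$ is among the last $2m$ labels and the invariant holds, the final stages fail only if $y$ is never proposed or another of those labels is proposed. This has probability at most $n^{-3}+2\xi$. Averaging our bounds over $y$ gives

$$\frac1K\sum_ye_y\le n^{-2}+2n^{-3}+4\cdot264\,\xi^2+2w\cdot2\xi\le2n^{-2}+1060\,\xi^2.$$

The bound for each $y$ depends only on its position in the construction, and holds for every $r_0$ and all matrices satisfying Eq. 1. Assign the labels to these positions by a uniformly random permutation. Every class then has expected error at most the displayed bound, which is $O_\gamma(\ln^6n/n^2)$. For any $\pi$, some fixed permutation does at least as well. ∎

### A.3 PROOF OF THEOREM 2

Let $\beta=1-q$, so that $\eta<\beta$ and $\Delta=1-\eta\beta$. For integers $j\ge0$ and reals $a,b\ge0$, define

$$x_j=\frac{q\eta^j}\Delta,\qquad z_j=1-\frac{p\beta^j}\Delta,\qquad F(a,b)=\inf_{j\ge0}\min\{ax_j+bz_j,\ az_j+bx_j\}.$$

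We have $(x_1,z_1)=(z_0,x_0)$ and $x_j\le z_j$ for $j\ge1$. All these numbers lie in $[0,1]$. Thus $F$ is symmetric and concave, and it is nondecreasing and 1-Lipschitz in each argument. The right side of Eq. 6 equals

$$\Phi(\pi):=\min_{y\ne y'}F(\pi_y,\pi_{y'}).$$

Letting $j\to\infty$, and averaging the two terms with $j=0$, gives respectively

$$F(a,b)\le\min(a,b),\qquad F(a,b)\le\frac{q(1+\eta)}{2\Delta}(a+b)\le\sigma(a+b),\quad\sigma:=\frac q{p+q}.\tag{11}$$

The last inequality is equivalent to $p\ge q$. The increments of $x_j+z_j$ are $pq(\beta^j-\eta^j)/\Delta\ge0$. For the uniform prior, $\Phi$ therefore equals $q(1+\eta)/(K\Delta)$, as stated.

**Lemma 3.** *Let $y\ne y'$, let $V$ be any set of labels, and put $v=\Pr_y(H\in V)$ and $u=\Pr_{y'}(H\in V)$ for one review $H$. Then*

$$\psi(u,v):=ub+F\big((1-v)a,(1-u)b\big)\ge F(a,b).$$

*Proof.* On $[0,1]^2$, the function $\psi$ is concave, nondecreasing in $u$, and nonincreasing in $v$. Ordering labels by likelihood ratio shows that $(u,v)$ lies on or below the polygon through $(0,0)$, $(q,p)$, $(1-p,1-q)$, and $(1,1)$. It suffices to check these vertices. The first is immediate, and the last follows from Eq. 11.

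For $(q,p)$, let $\Gamma(x,z)=(\eta x,q+\beta z)$. Then $\psi(q,p)$ is the infimum of the linear form with coefficients $(a,b)$ over the images under $\Gamma$ of the points defining $F$. We have $\Gamma(x_j,z_j)=(x_{j+1},z_{j+1})$ and, for $j\ge1$,

$$\Gamma(z_j,x_j)=\eta\beta\,(z_{j-1},x_{j-1})+\Delta\,(x_1,z_1).$$

Since also $(z_0,x_0)=(x_1,z_1)$, every image is a convex combination of defining points. Hence $\psi(q,p)\ge F(a,b)$. This holds for all $a,b$, so iteration gives

$$\psi(1-\beta^k,1-\eta^k)\ge F(a,b)\qquad(k\ge0).\tag{12}$$

For the remaining vertex, choose $k\ge1$ with $\eta^{k+1}<q\le\eta^k$. The segment between the points numbered $k$ and $k+1$ in Eq. 12 contains $(1-g/p,\,1-q)$, where

$$g=(p-q)\beta^k+q^2(\beta/\eta)^k.$$

By concavity and monotonicity, it remains to show $g\ge p^2$. Put $\nu=K-1$, so that $\eta=\nu q$.

If $k\le\nu$, the inequalities $\beta^k\ge1-kq$ and $(\beta/\eta)^k\ge1+k(p-q)/\eta$ give

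$$g-p^2\ge(p-q)\,q\,(\nu-1)(1-k/\nu)\ge0.$$

If $k>\nu$, then $\eta^\nu\ge1/\nu$, so $p\le\ln(1/\eta)\le(\ln\nu)/\nu\le1/e$. Since $t^t$ decreases on $(0,1/e]$, we get $q^\omega\ge p$ for $\omega=q/p$. Also $\eta^\omega\le1-\omega p=\beta$. The weighted arithmetic–geometric mean inequality now yields

$$g=(1-\omega)\,p\beta^k+\omega\,pq(\beta/\eta)^k\ge p\,q^\omega(\beta/\eta^\omega)^k\ge p^2.\qquad∎$$

**Lower bound.** We prove by induction on $n\ge0$ that every $K$-state machine has weighted error at least $\Phi(\pi)$, for all nonnegative weights $\pi$, normalized or not. For $n=0$, the output is constant and the error is at least $\min_y\pi_y\ge\Phi(\pi)$.

For $n\ge1$, let $J(y,r)$ be $\pi_y$ times the probability under $\Pr_y$ of state $r$ after $n-1$ reviews. Choose a *leader* $l(r)$ maximizing $J(\cdot,r)$. Call $h\ne l(r)$ a *challenger* at $r$ if $pJ(h,r)>qJ(l(r),r)$, and call $r$ *active* if it has a challenger. We may replace the last update and the decoder by the Bayes rule. It outputs the last review if that review is a challenger, and outputs the leader otherwise.

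The error is a sum over pairs $(h,r)$ with $h\ne l(r)$. A nonchallenger contributes $J(h,r)$. A challenger contributes

$$\eta J(h,r)+qJ(l(r),r)\ge\sigma\,[J(h,r)+J(l(r),r)],$$

because the difference equals $\frac{1-p-q}{p+q}[pJ(h,r)-qJ(l(r),r)]\ge0$. Every mass $J(y,r)$ is thus charged at rate at least $\sigma$, unless $r$ is inactive and led by $y$.

If two classes $y,y'$ lead no inactive state, the error is at least $\sigma(\pi_y+\pi_{y'})\ge\Phi(\pi)$. If no state is active, the last review is unused and induction applies. In the remaining case, exactly one state is active, and the other $K-1$ have distinct leaders. Name the inactive states by their leaders, and name the active state by the remaining class $o$. These names define a decoder after $n-1$ reviews. Let its class errors be $e'_y$.

For $y\ne o$, let $V_y$ be the set of reviews that produce output $y$ from state $o$. Put

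$$v_y=\Pr_y(H\in V_y),\qquad u_y=\Pr_o(H\in V_y),\qquad u=\sum_{y\ne o}u_y.$$

Class $o$ has final error $u+(1-u)e'_o$, and class $y\ne o$ has final error at least $(1-v_y)e'_y$. By induction, the weighted error is at least

$$u\pi_o+\Phi(\pi'),\qquad\pi'_o=(1-u)\pi_o,\quad\pi'_y=(1-v_y)\pi_y.$$

We check each pair in the minimum defining $\Phi(\pi')$. For a pair $\{y,o\}$, Lemma 3 and $u\ge u_y$ give $u\pi_o+F(\pi'_y,\pi'_o)\ge F(\pi_y,\pi_o)\ge\Phi(\pi)$.

For the other pairs, apply Lemma 3 with second weight $\min(b,\pi_o)$. For every $b\ge0$, monotonicity then gives

$$u_y\pi_o+F(\pi'_y,b)\ge F\big(\pi_y,\min(b,\pi_o)\big).\tag{13}$$

For a pair $\{y,y'\}$ avoiding $o$, it follows that

$$u\pi_o+F(\pi'_y,\pi'_{y'})\ge u_{y'}\pi_o+F\big(\pi_y,\min(\pi'_{y'},\pi_o)\big).$$

If the minimum is $\pi_o$, this is at least $F(\pi_y,\pi_o)$. Otherwise, symmetry and Eq. 13 for $y'$ show that it is at least $F(\pi_{y'},\min(\pi_y,\pi_o))$. Both are at least $\Phi(\pi)$, which completes the induction.

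**Achievability by rollback.** Call an operation $V\to V'$ *long* if it is run until its probability of failing to move is as small as we wish. We choose these lengths last, after fixing the finite number of operations, so their total failure probability is arbitrarily small.

Suppose that the truth and the chain both lie among the unretired labels, and that these include three distinct labels $h_1,h_2,h_3$. Use a long operation to move every other unretired label to $h_2$. Then repeat the following $I=\lceil(\eta\beta)^{-s/2}\rceil$ times:

1. Run $h_2\to h_1$ for $s$ stages.
2. Run a long $h_2\to h_3$.
3. Run a long $h_1\to h_2$.

Finish with a long $h_2\to h_1$. Apart from failures of long operations, the chain ends at $h_3$ if it ever reaches $h_3$ during the repetitions, and ends at $h_1$ otherwise.

If $y=h_1$, it reaches $h_3$ with probability at most $I\eta^s$. If $y\ne h_1$, it misses $h_3$ with probability at most $(1-\beta^s)^I$. Both bounds vanish as $s\to\infty$, since $\eta<\beta$. We can therefore retire $h_1$ with arbitrarily small error. Repeat until only the two least likely classes remain.

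Let $(x,z)$ be the conditional errors of the more likely and the less likely remaining class. One stage in which only the latter accepts the former applies $\Gamma$. The reverse stage applies $(x,z)\mapsto(q+\beta x,\eta z)$. In this order, the two stages form a contraction with factor $\eta\beta$ and fixed point $(x_0,z_0)$. Repeating them, and then applying $\Gamma$ a further $j$ times, approaches $(x_j,z_j)$. The error can thus be brought arbitrarily close to $\Phi(\pi)$. Since $\mathrm{Err}_n$ is nonincreasing, Eq. 6 follows. ∎

### A.4 PROOFS OF THE REMAINING STATEMENTS

**Corollary 1.** Let $e=\Pr(R_n\ne Y)$. By Eq. 5, the smallest admissible $q_E$ is $2e/(1+2e)$, which lies in $[2e/3,2e]$. By Theorem 1, the cost $n+\rho q_E$ is at least a constant times $n+\rho/n^2+\rho/K^2$, and $n+\rho/n^2\ge\rho^{1/3}$. For the upper bound, apply Theorem 1 with $n=\lceil\rho^{1/3}\rceil$. ∎

**Proposition 1.** Let $d_y=|\mathcal A_n(y)|$. Distinct scores give $\sum_yd_y=K(K-1)/2$. If $R_{n-1}=y$, the final label is wrong with probability $qd_y$. Otherwise, it is wrong with probability at least $\eta\ge qd_y$. Hence $\sum_y\pi_ye_y\ge(\kappa/K)\,q\sum_yd_y=\kappa\eta/2$. ∎

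**Proposition 2.** (a) Two consecutive correct reviews force the rule to stop. Considering disjoint pairs of reviews, it is still running at time $n$ with probability at most $(1-\gamma^2)^{\lfloor n/2\rfloor}$, and it runs for at most $2/\gamma^2$ stages in expectation. At each stage, it stops at a wrong label with conditional probability at most $1/(\gamma K)$. Summing proves the bound.

(b) Let $s=\lceil\sqrt K\rceil$. Partition the labels into $s$ blocks of size at most $s$, and reserve $s$ labels as names for the blocks. The states are the $K$ labels, and the machine starts at a reserved one. If the next review is an unreserved label in the currently named block, store it forever. Otherwise, move to the name of that review's block. Output the last state.

For an unreserved truth, the argument of (a) applies with $s/(\gamma K)$ in place of $1/(\gamma K)$. The reserved classes have total prior probability $s/K$. Finally, $(1+2\gamma^{-3})s/K\le6/(\gamma^3\sqrt K)$. ∎
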